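# Pareto Fronts of Minimax Location Problems with Infimal Distances: Rigidity from Five Facilities and Application to Dimension Reduction

Claude

*Autonomous unpublished manuscript*

We study which Pareto fronts occur in multiobjective minimax location problems whose $q$ facilities are convex sets, all distances being measured in one norm. The fronts, defined through closed upper images, are encoded by the optimal minimax value as a function of the weights. Let $X$ be a uniformly smooth Banach space and $Y$ an infinite-dimensional Banach space. We prove that the five-facility value functions of $Y$ are pointwise limits of those of $X$ if and only if the same holds for every number of facilities, and if and only if $Y^*$ is finitely representable in $X^*$. We also describe explicitly the value functions that occur in some Banach space, and realize each of them in $\mathbb R^{2q}$ with the $\ell_1$ norm. An infinite-dimensional Banach space approximates all of them, for every $q$, exactly when it is not P-convex. Finally, fix $q\ge7$ and $0<\varepsilon\le10^{-5}$. The worst-case Euclidean dimension needed to reproduce a Hilbert space problem within a factor $1+\varepsilon$, for all weights of ratio at most $\Delta$, is of order $\log\log\Delta$.

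**Keywords:** Multiobjective minimax location problems, infimal distances, Pareto front, finite representability, P-convexity, dimension reduction.

**2020 Mathematics Subject Classification:** 90B85, 90C29, 90C47, 46B07, 46B20.

## 1. Introduction

Multiobjective minimax location problems with convex sets as facilities were examined by Wanka, Boţ and Vargyas [12] by means of duality. Dali, Laghdir and Moustaid [2] wrote them as multi-composed vector problems, with the distances to the facilities as the innermost layer, and characterized their weakly and properly efficient solutions by sequential conditions. For point facilities, the efficient sets of the distance vector were studied in normed spaces by Durier and Michelot [3]. Optimality conditions and solution sets for scalar problems with convex facilities were recently given by Hieu and Cuong [6].

These works describe the solutions of a given problem. We consider the inverse question: which trade-offs can a location problem have, and what do they reveal about the underlying space? For points in a Hilbert space, the answer is classical. The problem depends only on the mutual distances, the possible distance matrices are described by Schoenberg's theorem [10], and $q$ points can always be placed in $\mathbb R^{q-1}$. In particular, five point facilities cannot distinguish $\mathbb R^4$ from $\ell_2$.

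Our main result shows that convex facilities behave very differently. Assume that all distances are measured in the norm of the space, and consider the optimal minimax value as a function of the weights, up to pointwise limits. Among infinite-dimensional uniformly smooth spaces, the problems with *five* facilities determine the dual space up to finite representability. They therefore determine the problems with any number of facilities. One consequence is that no fixed Euclidean dimension contains all the trade-offs between five Euclidean convex sets.

The proof represents value functions by convex sets of closed polygons in the dual space. We then use two independent pairs of facilities to select two dual vectors, and a fifth facility to measure the distance between them. Testing one family of vectors against another is reminiscent of Tsirelson's treatment of Bell correlations [11].

The polygon representation has two further applications. The first is an explicit description of all trade-offs that occur in Banach spaces, which leads to a characterization of Kottman's P-convexity [8] in infinite dimensions. The second concerns dimension reduction. The Johnson–Lindenstrauss lemma [7], and Magen's extension to distances from affine hulls [9], give dimensions that depend on the number of points describing the data. For arbitrary convex facilities we obtain a dimension depending only on $q$, the accuracy and the ratio $\Delta$ of the weights. Its growth $\log\log\Delta$ is optimal for fixed $q\ge7$ and fixed, sufficiently small error.

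Section 2 contains the notation and the known facts that we use. The five-facility theorem is proved in Section 3, and the two applications are given in Section 4.

## 2. Preliminaries

All spaces are real and $q\ge2$. Inequalities in $\mathbb R^q$ are coordinatewise, $\mathbb R^q_{++}:=\operatorname{int}\mathbb R^q_+$, $\mathbf 1:=(1,\dots,1)$, and $e_i$ are the unit coordinate vectors. For $w\in\mathbb R^q_{++}$ we write $1/w:=(1/w_1,\dots,1/w_q)$. For $\Delta\ge1$ we put
$$W_\Delta:=\{w\in\mathbb R^q_{++}:\ \max_i w_i\le\Delta\min_i w_i\}.$$

Let $\mathbf A=(A_1,\dots,A_q)$ be nonempty convex subsets of a Banach space $X$, called *facilities*, and let $d_{A_i}(x):=\inf_{a\in A_i}\|x-a\|$. Given weights $w^1,\dots,w^\alpha\in\mathbb R^q_{++}$, we consider
$$(\mathcal{MMP})\qquad \text{v-}\min_{x\in X}F(x),\qquad F(x):=\Big(\max_{i}w_i^1d_{A_i}(x),\dots,\max_{i}w_i^\alpha d_{A_i}(x)\Big).$$
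This is the model of [2, 12] when all facilities use the same norm. We do not require reflexivity or an empty intersection of the facilities.

By the *Pareto front* we mean the set of minimal points of the closed upper image $\operatorname{cl}(F(X)+\mathbb R^\alpha_+)$. If $X$ is reflexive and one facility is bounded, the closure is superfluous, and the front consists of the values of the efficient solutions.

**Definition 2.1.** The *upper image* and the *value function* of $\mathbf A$ are
$$U(\mathbf A):=\operatorname{cl}\{r\in\mathbb R^q_+:\ \exists x\in X,\ d_{A_i}(x)\le r_i,\ i=1,\dots,q\},$$
$$m_{\mathbf A}(w):=\inf_{x\in X}\max_i w_id_{A_i}(x),\qquad w\in\mathbb R^q_{++}.$$

For a nonempty set $U\subseteq\mathbb R^q_+$ we put $m_U(w):=\inf_{a\in U}\max_iw_ia_i$. Then $m_{\mathbf A}=m_{U(\mathbf A)}$.

**Proposition 2.2.** *A vector $r\in\mathbb R^q_{++}$ belongs to $U(\mathbf A)$ if and only if $m_{\mathbf A}(1/r)\le1$. A vector $t\in\mathbb R^\alpha_{++}$ belongs to $\operatorname{cl}(F(X)+\mathbb R^\alpha_+)$ if and only if*
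$$m_{\mathbf A}\Big(\max_k\frac{w_1^k}{t_k},\dots,\max_k\frac{w_q^k}{t_k}\Big)\le1 .$$

**Proof.** The vector $t$ belongs to the closed upper image exactly when $\inf_x\max_kF_k(x)/t_k\le1$. It remains to interchange the maxima over $k$ and $i$. The first assertion is obtained in the same way. □

Both upper images are the closures of their strictly positive parts. Hence $m_{\mathbf A}$ determines $U(\mathbf A)$ and the fronts of all problems $(\mathcal{MMP})$ with facilities $\mathbf A$. Conversely, these fronts determine $m_{\mathbf A}$.

**Definition 2.3.** We denote by $\mathcal M_q(X)$ the closure, for pointwise convergence on $\mathbb R^q_{++}$, of the set of value functions of $q$ facilities in $X$.

Every $m\in\mathcal M_q(X)$ is understood to be finite-valued, and it satisfies
$$m(w)\le\max_i(w_i/w_i')\,m(w'). \tag{1}$$
Thus $m$ is either identically zero or everywhere positive. Inequality (1) also shows that the closure can be taken with sequences, and that $m_n\to m\ne0$ implies $m_n/m\to1$ uniformly on each $W_\Delta$.

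**Definition 2.4.** Let $E$ be a normed space. A *polygon* in $E$ is an element of
$$\Pi_q(E):=\{p\in E^q:\ p_1+\dots+p_q=0\}.$$
We write $|p|:=(\|p_1\|,\dots,\|p_q\|)$. For a convex set $P\subseteq\Pi_q(E)$ with $0\notin\operatorname{cl}P$, we put
$$g_P(r):=\inf_{p\in P}\,r\cdot|p|\quad(r\in\mathbb R^q_+),\qquad m_P(w):=\frac1{g_P(1/w)}\quad(w\in\mathbb R^q_{++}),$$
with $m_\emptyset=0$.

The next proposition is a form of the classical minimum norm duality; compare [12].

**Proposition 2.5.** *The set*
$$P(\mathbf A):=\Big\{p\in\Pi_q(X^*):\ \sum_{i=1}^q\sup_{a\in A_i}\langle p_i,a\rangle\le-1\Big\}$$
*is convex, $0\notin\operatorname{cl}P(\mathbf A)$, and $m_{\mathbf A}=m_{P(\mathbf A)}$.*

**Proof.** Consider the nonempty convex set
$$K:=\{(x-a_1,\dots,x-a_q):\ x\in X,\ a_i\in A_i\}.$$
Then $P(\mathbf A)$ is the set of $p\in(X^*)^q$ such that $\langle p,y\rangle\ge1$ for all $y\in K$. Equip $X^q$ with the norm $\max_iw_i\|y_i\|$, whose dual norm is $(1/w)\cdot|p|$. The number $d:=m_{\mathbf A}(w)$ is the distance from $0$ to $K$.

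If $d=0$, then $P(\mathbf A)=\emptyset$. If $d>0$, every element of $P(\mathbf A)$ has dual norm at least $1/d$. Separating $K$ from the open ball of radius $d$ gives an element of dual norm $1/d$. □

We shall use the mutually dual polyhedral cones
$$\Lambda:=\operatorname{cone}\{e_i+e_j:\ i\ne j\},\qquad D:=\{\delta\in\mathbb R^q:\ \delta_i+\delta_j\ge0,\ i\ne j\}.$$
The elements of $\Lambda$ are the vectors with coordinates $\lambda_i=\sum_{j\ne i}t_{ij}$, where $t_{ij}=t_{ji}\ge0$.

**Proposition 2.6.** *Let $P$ be a nonempty set as in Definition 2.4.*

1. *We have $g_P(r)=\inf_{\eta>0}g_P(r+\eta\mathbf 1)$. Hence $m_P$ determines $g_P$ on $\mathbb R^q_+$.*
2. *If $b\in\mathbb R^q$ satisfies $g_P(r)<r\cdot b$ for all $r$ in the unit simplex, then $|p|\le b$ for some $p\in P$.*
3. *Every polygon $p$ satisfies $|p|\in\Lambda$.*

**Proof.** (1) Interchange the two infima.

(2) The set $\{|p|:p\in P\}+\mathbb R^q_+$ is convex. If it does not contain $b$, separation gives $r$ in the unit simplex with $r\cdot b\le g_P(r)$.

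(3) Let $\delta\in D$. If $\delta\ge0$, then $\delta\cdot|p|\ge0$. Otherwise $\delta_k=-t<0$ for some $k$, and all other coordinates are at least $t$. The triangle inequality gives
$$\delta\cdot|p|\ge t\Big(\sum_{j\ne k}\|p_j\|-\|p_k\|\Big)\ge0.$$
Thus $|p|\in D^*=\Lambda$. □

A normed space $E$ is *finitely representable* in a normed space $G$ if, for every finite-dimensional subspace $E_0\subseteq E$ and every $\eta>0$, there is a linear map $T:E_0\to G$ with $\|u\|\le\|Tu\|\le(1+\eta)\|u\|$. This relation is transitive.

We fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $G_{\mathcal U}$ of a Banach space $G$ is a Banach space finitely representable in $G$, and it is uniformly convex if $G$ is (see [5]). Recall also that $X$ is uniformly smooth if and only if $X^*$ is uniformly convex.

In Section 4 we shall need the following theorem, stated in its polarized form.

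**Theorem 2.7.** (Johnson and Lindenstrauss [7]) *There is an absolute constant $C$ with the following property. For every set $S$ of at most $n$ vectors in a Hilbert space, $n\ge2$, and every $\varepsilon\in(0,1)$, there is a linear map $T:\operatorname{span}S\to\mathbb R^N$, with $N\le C\varepsilon^{-2}\log n$, such that*
$$|\langle Tu,Tv\rangle-\langle u,v\rangle|\le\varepsilon\|u\|\,\|v\|,\qquad u,v\in S.$$

## 3. A rigidity theorem for location problems with five facilities

Our aim is to compare the classes $\mathcal M_q(X)$ for different spaces $X$. The first two lemmas describe these classes by polygons. A *polyhedron* is a finite intersection of closed half-spaces.

**Lemma 3.1.** *Let $X$ be an infinite-dimensional Banach space and let $E$ be finitely representable in $X^*$. Let $P\subseteq\Pi_q(E)$ be convex with $0\notin\operatorname{cl}P$. Then $m_P\in\mathcal M_q(X)$, and the approximating facilities can be chosen to be polyhedra.*

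**Proof.** If $P=\emptyset$, take all facilities equal to one half-space. Otherwise, fix finitely many vectors $r\in\mathbb R^q_{++}$. Each of the following three operations changes the corresponding numbers $g_P(r)>0$ as little as we wish.

First, replace $P$ by the convex hull of finitely many almost minimizing polygons $p^1,\dots,p^n$. Second, transfer these polygons to $X^*$ by an almost isometric linear map. Third, perturb them within $\Pi_q(X^*)$ so that the functionals
$$p_i^k,\qquad 1\le i\le q-1,\quad1\le k\le n,$$
are linearly independent. The last operation is possible because $X^*$ is infinite-dimensional.

It therefore suffices to realize $m_{P_0}$, where $P_0:=\operatorname{conv}\{p^1,\dots,p^n\}$ has this independence property. Put
$$A_i:=\{a\in X:\ \langle p_i^k,a\rangle\le-1/q,\ k=1,\dots,n\},\qquad i=1,\dots,q.$$
For each $i$, including $i=q$, the map $a\mapsto(\langle p_i^k,a\rangle)_k$ is onto $\mathbb R^n$. Hence $A_i\ne\emptyset$. A functional $p_i$ is bounded above on $A_i$ exactly when
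$$p_i=\sum_kt_{ik}p_i^k\quad\text{with }t_{ik}\ge0,$$
and its supremum is then $-\frac1q\sum_kt_{ik}$.

The equation $\sum_ip_i=0$ becomes $\sum_{i<q}\sum_k(t_{ik}-t_{qk})p_i^k=0$, so $t_{ik}$ does not depend on $i$. Consequently $P(\mathbf A)=[1,\infty)P_0$. Proposition 2.5 gives $m_{\mathbf A}=m_{P_0}$. □

**Lemma 3.2.** *Let $X$ be a Banach space and $0\ne m\in\mathcal M_q(X)$. Then $m=m_P$ for a convex set $P\subseteq\Pi_q((X^*)_{\mathcal U})$ with $0\notin\operatorname{cl}P$ and with the following property:*

**(S)** *if $b\in\mathbb R^q_+$ and $r\cdot b\ge g_P(r)$ for all $r\in\mathbb R^q_{++}$, then $|p|\le b$ for some $p\in P$.*

**Proof.** Choose facilities $\mathbf A_n$ with $0\ne m_{\mathbf A_n}\to m$. Put $P_n:=P(\mathbf A_n)$, $g_n:=g_{P_n}$ and $g(r):=1/m(1/r)$. Then $g_n\to g$ on $\mathbb R^q_{++}$.

Let $P$ be the set of classes of bounded sequences $(p^n)$ with $p^n\in P_n$. It is a convex set of polygons, and $g_P\ge g$. For $r\in\mathbb R^q_{++}$, almost minimizers for $g_n(r)$ form a bounded sequence, so $g_P(r)=g(r)$. In particular, $0\notin\operatorname{cl}P$ and $m_P=m$.

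Let $b$ be as in (S) and let $\eta>0$. We claim that, for large $n$, we have $g_n(r)<r\cdot b+\eta$ on the whole unit simplex. Otherwise, along a subsequence, there are points $r^n\to r$ of the simplex with $g_n(r^n)\ge r^n\cdot b+\eta$. For every $\tau>0$, monotonicity gives
$$(r+\tau\mathbf 1)\cdot b\ge g(r+\tau\mathbf 1)=\lim_ng_n(r+\tau\mathbf 1)\ge r\cdot b+\eta,$$
which is impossible for small $\tau$.

By Proposition 2.6(2), we can now choose $p^n\in P_n$ with $|p^n|\le b+\eta_n\mathbf 1$ and $\eta_n\to0$. The class of this sequence proves (S). □

The next lemma encodes a whole normed space in one function of five variables.

**Lemma 3.3.** *For every separable normed space $E\ne\{0\}$, there is a nonempty convex set $P_E\subseteq\Pi_5(E)$, with $0\notin\operatorname{cl}P_E$, having the following property. Suppose that $G$ is a strictly convex Banach space and that $P'\subseteq\Pi_5(G)$ is a convex set satisfying $0\notin\operatorname{cl}P'$, property* (S) *and $m_{P'}=m_{P_E}$. Then $E$ is linearly isometric to a subspace of $G$.*

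**Proof.** *Step 1: construction of $P_E$.* Let $B$ be a closed ball of radius $1/10$ centered at a unit vector of $E$, and let $(n_k)_{k\ge1}$ be dense in $B$. Put $u_k:=n_k/\|n_k\|$, and choose $y_k\in E^*$ with $\|y_k\|=\langle y_k,u_k\rangle=1$. Since
$$\langle y_k,n_j\rangle\ge\|n_k\|-\|n_j-n_k\|\ge\tfrac7{10}\quad\text{and}\quad\|n_j\|\le\tfrac{11}{10},$$
we have $\langle y_k,u_j\rangle\ge1/2$ for all $j,k$.

Let $P_E$ be the convex hull of the polygons
$$p^k:=\tfrac12\big(8^ku_k,\ 8^{-k}u_k,\ 0,\ 0,\ -(8^k+8^{-k})u_k\big),$$
$$\tilde p^{\,k}:=\tfrac12\big(0,\ 0,\ -8^ku_k,\ -8^{-k}u_k,\ (8^k+8^{-k})u_k\big),\qquad k\ge1.$$
Put $r^{kl}:=(8^{-k},8^k,8^{-l},8^l,0)$. For a convex combination $p=\sum_j\theta_jp^j+\sum_j\tilde\theta_j\tilde p^{\,j}$, we have
$$8^{-k}\|p_1\|+8^k\|p_2\|\ge\sum_j\theta_j\frac{8^{j-k}+8^{k-j}}2\langle y_k,u_j\rangle\ge\theta_k+\frac14\sum_{j\ne k}\theta_j8^{|j-k|}.$$
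The same estimate applies to $p_3,p_4$, using $-y_l$. Since $8^d/4\ge1+8^d/8$ for $d\ge1$, we obtain
$$r^{kl}\cdot|p|\ge1+\frac18\sum_{j\ne k}\theta_j8^{|j-k|}+\frac18\sum_{j\ne l}\tilde\theta_j8^{|j-l|}. \tag{2}$$
Thus $0\notin\operatorname{cl}P_E$ and $g_{P_E}(r^{kl})=1$. This infimum is attained on the whole segment $[p^k,\tilde p^{\,l}]$.

*Step 2: an upper estimate for the fifth side.* Let $P'$ be as in the statement. By Proposition 2.6(1), $g_{P'}=g_{P_E}$ on $\mathbb R^5_+$. Using (S), choose $\pi^k,\tilde\pi^k\in P'$ with
$$|\pi^k|\le|p^k|,\qquad|\tilde\pi^k|\le|\tilde p^{\,k}|.$$
Fix $k,l$ and $\theta\in[0,1]$, and put
$$p:=\theta p^k+(1-\theta)\tilde p^{\,l},\qquad\pi:=\theta\pi^k+(1-\theta)\tilde\pi^l.$$
Since $\pi^k_3=\pi^k_4=\tilde\pi^l_1=\tilde\pi^l_2=0$, we have $\|\pi_i\|\le\|p_i\|$ for $i\le4$.

By (S), there is also $\pi^\circ\in P'$ with $|\pi^\circ|\le|p|$. The midpoint $\mu$ of $\pi$ and $\pi^\circ$ belongs to $P'$, so
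$$1\le r^{kl}\cdot|\mu|\le r^{kl}\cdot|p|=1.$$
The first four coordinates of $r^{kl}$ are positive. Hence $\|\mu_i\|=\|p_i\|$ for $i\le4$, and strict convexity gives $\pi_i=\pi_i^\circ$ for these indices. Both polygons have sum zero, so $\pi_5=\pi^\circ_5$. Therefore $\|\pi_5\|\le\|p_5\|$.

*Step 3: the reverse estimate.* We have $r\cdot|\pi|\ge g_{P'}(r)=g_{P_E}(r)$ for all $r\ge0$. By Proposition 2.6(2), there are $z^n\in P_E$ with $|z^n|\le|\pi|+\frac1n\mathbf 1$. In particular, $\limsup_nr^{kl}\cdot|z^n|\le1$, so the two sums in (2) associated with $z^n$ tend to zero.

Every component of $p^j$ has norm at most $8^k8^{|j-k|}$, and every component of $\tilde p^{\,j}$ has norm at most $8^l8^{|j-l|}$. It follows that the total contribution to $z^n$ of the generators other than $p^k,\tilde p^{\,l}$ tends to zero, both in norm and in weight.

A subsequence of $(z^n)$ therefore converges to a polygon $z=\theta'p^k+(1-\theta')\tilde p^{\,l}$ with $|z|\le|\pi|\le|p|$. The first and third coordinates give $\theta'\le\theta$ and $1-\theta'\le1-\theta$. Thus $z=p$ and $\|p_5\|\le\|\pi_5\|$. By homogeneity,
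$$\|s\pi_5^k+t\tilde\pi_5^l\|=\|sp_5^k+t\tilde p_5^{\,l}\|,\qquad s,t\ge0,\quad k,l\ge1. \tag{3}$$

*Step 4: the isometry.* Put
$$\tau_k:=\frac{2\|n_k\|}{8^k+8^{-k}},\qquad c_k:=-\tau_k\pi_5^k,\qquad\tilde c_k:=\tau_k\tilde\pi_5^k.$$
By (3), $\|c_k-\tilde c_l\|=\|n_k-n_l\|$. Taking $k=l$ gives $c_k=\tilde c_k$. Hence $n_k\mapsto c_k$ extends to an isometry $\Phi:B\to G$.

We conclude with the standard argument for isometries into strictly convex spaces [1]. For $u,v\in B$ and $t\in[0,1]$, the point $\Phi((1-t)u+tv)$ lies at distances $t\|u-v\|$ and $(1-t)\|u-v\|$ from $\Phi(u)$ and $\Phi(v)$. It must therefore equal $(1-t)\Phi(u)+t\Phi(v)$. So $\Phi$ is affine. Since $B$ has nonempty interior, its linear part is an isometry of $E$ into $G$. □

We now come to the main theorem.

**Theorem 3.4.** *Let $Y$ be an infinite-dimensional Banach space. There is a function $m^Y\in\mathcal M_5(Y)$ such that, for every uniformly smooth Banach space $X$, the following assertions are equivalent:*

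(i) *$m^Y\in\mathcal M_5(X)$;*

(ii) *$\mathcal M_5(Y)\subseteq\mathcal M_5(X)$;*

(iii) *$\mathcal M_q(Y)\subseteq\mathcal M_q(X)$ for every $q\ge2$;*

(iv) *$Y^*$ is finitely representable in $X^*$.*

*The implication* (iv) $\Rightarrow$ (iii) *holds for every Banach space $X$.*

**Proof.** For each $n$, the family of $n$-dimensional subspaces of $Y^*$ is separable for the Banach–Mazur distance. Taking the span of countably many of these subspaces, we obtain a separable subspace $E\subseteq Y^*$ in which $Y^*$ is finitely representable. Put $m^Y:=m_{P_E}$, with $P_E$ as in Lemma 3.3. By Lemma 3.1, $m^Y\in\mathcal M_5(Y)$. The implications (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i) are then immediate.

(i) $\Rightarrow$ (iv). The space $G:=(X^*)_{\mathcal U}$ is uniformly convex. Lemma 3.2 provides a set $P'\subseteq\Pi_5(G)$ with property (S) and $m_{P'}=m_{P_E}$. By Lemma 3.3, $E$ embeds linearly and isometrically in $G$. Since $G$ is finitely representable in $X^*$, so are $E$ and $Y^*$.

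(iv) $\Rightarrow$ (iii). Here $X$ is necessarily infinite-dimensional. The zero function belongs to $\mathcal M_q(X)$, so let $0\ne m\in\mathcal M_q(Y)$. By Lemma 3.2, $m=m_P$ for a convex set of polygons in $(Y^*)_{\mathcal U}$. This space is finitely representable in $X^*$, and Lemma 3.1 gives $m\in\mathcal M_q(X)$. □

For Hilbert spaces, the theorem has the following consequences.

**Corollary 3.5.**

1. *Every infinite-dimensional Banach space $X$ satisfies $\mathcal M_q(\ell_2)\subseteq\mathcal M_q(X)$ for all $q$. Equality holds for $q=5$ if and only if the norm of $X$ comes from an inner product.*
2. *For every $N$, there are five polyhedra in a finite-dimensional Euclidean space whose value function is not a pointwise limit of value functions of five convex sets in Euclidean $\mathbb R^N$.*

**Proof.** (1) By Dvoretzky's theorem [4], $\ell_2$ is finitely representable in every infinite-dimensional Banach space, and hence in $X^*$. This gives the inclusion. By Theorem 3.4, the reverse inclusion for $q=5$ holds exactly when $X^*$ is finitely representable in $\ell_2$. This is equivalent to the parallelogram law in $X^*$, and thus in $X$.

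(2) By Theorem 3.4, $m^{\ell_2}$ does not belong to the closed set $\mathcal M_5(\mathbb R^N)$. By Lemma 3.1, some five polyhedra in $\ell_2$ also have their value function outside this set. They are cylinders over the finite-dimensional span of their defining normals. Intersecting them with that span does not change the value function. □

**Remark 3.6.** Five cannot be replaced by two, since for $q=2$ the upper image is always $\{r\ge0:r_1+r_2\ge\operatorname{dist}(A_1,A_2)\}$. We do not know whether three or four facilities suffice. Remark 4.3 below shows that uniform smoothness cannot simply be omitted.

## 4. Applications

We first determine all upper images that occur in Banach spaces. We then study the dimension needed to approximate a problem posed in a Hilbert space.

### 4.1. The upper images that occur in Banach spaces

We call $U\subseteq\mathbb R^q_+$ *admissible* if it is nonempty, closed and convex, and if
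$$r\in U,\quad s\in\mathbb R^q_+,\quad s_i+s_j\ge r_i+r_j\ \ (i\ne j)\quad\Longrightarrow\quad s\in U. \tag{4}$$
Condition (4) reflects the fact that moving a distance $t$ towards one facility increases the other distances by at most $t$. It turns out that there is no further restriction.

**Theorem 4.1.** *For $U\subseteq\mathbb R^q_+$, the following assertions are equivalent:*

(i) *$U$ is the upper image of $q$ facilities in some Banach space;*

(ii) *$U$ is admissible;*

(iii) *$U$ is the upper image of $q$ facilities in $(\mathbb R^{2q},\|\cdot\|_1)$.*

*Moreover, for every Banach space $X$, each element of $\mathcal M_q(X)$ is $m_U$ for an admissible set $U$.*

**Proof.** For $P$ as in Definition 2.4, put
$$U_P:=\{r\in\mathbb R^q_+:\ r\cdot|p|\ge1\text{ for all }p\in P\}.$$
This set is admissible by Proposition 2.6(3), and $m_{U_P}=m_P$. Propositions 2.2 and 2.5 give $U(\mathbf A)=U_{P(\mathbf A)}$, which proves (i) $\Rightarrow$ (ii). Together with Lemma 3.2, the same observation proves the last assertion.

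It remains to prove (ii) $\Rightarrow$ (iii). In $\mathbb R^q\times\mathbb R^q$, define
$$A_i:=\{(a_ie_i,\,3a):\ a\in U\},\qquad i=1,\dots,q. \tag{5}$$
For $a\in U$, the point $(0,3a)$ is within distance $a_i$ of $A_i$. Hence $U\subseteq U(\mathbf A)$.

Conversely, fix $x=(v,z)$ and $a^1,\dots,a^q\in U$, and put
$$s_i:=\|v-a_i^ie_i\|_1+\|z-3a^i\|_1.$$
Among $a^1,\dots,a^q$, let $a$ be a vector minimizing $\|z-3a\|_1$. Then $|a_i^i-a_i|\le\frac23\|z-3a^i\|_1$, and hence $s_i\ge\|v-a_ie_i\|_1$. For $i\ne j$, it follows that
$$s_i+s_j\ge\|a_ie_i-a_je_j\|_1=a_i+a_j.$$
By (4), $s\in U$. Since $U$ is closed, $(d_{A_i}(x))_i\in U$. Using (4) and closedness again, we obtain $U(\mathbf A)\subseteq U$. □

A Banach space is *P-convex* if, for some $q$ and some $\varepsilon>0$, its closed unit ball contains no $q$ points with mutual distances at least $2-\varepsilon$. Kottman [8] proved that every P-convex Banach space is reflexive.

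**Theorem 4.2.** *Let $X$ be an infinite-dimensional Banach space and $q\ge2$. The following assertions are equivalent:*

(i) *$m_U\in\mathcal M_q(X)$ for every admissible $U\subseteq\mathbb R^q_+$;*

(ii) *for every $\varepsilon>0$, the closed unit ball of $X$ contains $q$ points with mutual distances at least $2-\varepsilon$.*

*In particular,* (i) *holds for every $q$ if and only if $X$ is not P-convex. This is the case for every nonreflexive space.*

**Proof.** (i) $\Rightarrow$ (ii). Consider the admissible set $U:=\{r\ge0:r_i+r_j\ge2,\ i\ne j\}$. Let $w^{ij}$ have coordinates $1$ at $i,j$ and $1/4$ elsewhere. Then $m_U(\mathbf 1)=m_U(w^{ij})=1$.

For $0<\varepsilon<1/3$, choose facilities in $X$ with $m_{\mathbf A}(\mathbf 1)<1+\varepsilon$ and $m_{\mathbf A}(w^{ij})>1-\varepsilon$ for all $i\ne j$. There are $x\in X$ and $a_i\in A_i$ with $\|x-a_i\|<1+\varepsilon$. The midpoint $z$ of $a_i$ and $a_j$ satisfies
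$$\tfrac14d_{A_k}(z)<\tfrac12(1+\varepsilon)<1-\varepsilon\quad\text{for all }k.$$
Therefore $\max\{d_{A_i}(z),d_{A_j}(z)\}>1-\varepsilon$, which gives $\|a_i-a_j\|>2(1-\varepsilon)$. Since $\varepsilon$ is arbitrary, the points $(a_i-x)/(1+\varepsilon)$ yield (ii).

(ii) $\Rightarrow$ (i). We may assume $0\notin U$, since otherwise $m_U=0$. Put
$$B:=\{\lambda\in\Lambda:\ \lambda\cdot a\ge1\text{ for all }a\in U\},\qquad g(r):=\inf_{\lambda\in B}\lambda\cdot r.$$
Let $r\in\mathbb R^q_{++}$. If $r\in U$, then $g(r)\ge1$. If $r\notin U$, then $r\notin U+D$ by (4). Separation gives $0\ne\lambda\in\Lambda$ with $0<\lambda\cdot r\le\inf_{a\in U}\lambda\cdot a$, so $g(r)\le1$. By homogeneity, $g(r)=1/m_U(1/r)$.

Take points $u_1,\dots,u_q$ as in (ii), with $\varepsilon<1$. Choose norm-one functionals $f_{ij}=-f_{ji}$ with $\langle f_{ij},u_i-u_j\rangle\ge2-\varepsilon$. Then $\langle f_{ij},u_i\rangle\ge1-\varepsilon$. For $t_{ij}=t_{ji}\ge0$, put
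$$\lambda_i(t):=\sum_{j\ne i}t_{ij},\qquad p_i(t):=\sum_{j\ne i}t_{ij}f_{ij}.$$
Then $p(t)$ is a polygon, and $(1-\varepsilon)\lambda(t)\le|p(t)|\le\lambda(t)$. The convex set $P:=\{p(t):\lambda(t)\in B\}$ thus satisfies $(1-\varepsilon)g\le g_P\le g$. By Lemma 3.1, $m_P\in\mathcal M_q(X)$. Letting $\varepsilon\to0$ proves (i). □

**Remark 4.3.** Theorems 4.1 and 4.2 give $\mathcal M_q(\ell_1)=\mathcal M_q(c_0)$ for every $q$. However, $\ell_1^*=\ell_\infty$ is not finitely representable in $c_0^*=\ell_1$, which has cotype 2. Thus Theorem 3.4 fails without an assumption on $X$. The same theorems also contrast with Corollary 3.5(2): for five facilities, dimension $10$ always suffices with the $\ell_1$ norm, whereas no fixed dimension suffices with the Euclidean norm.

### 4.2. Dimension reduction for Euclidean minimax location problems

Let $N(q,\varepsilon,\Delta)$ be the least $N$ with the following property. For any $q$ facilities $\mathbf A$ in any Hilbert space, there are $q$ facilities $\mathbf A'$ in Euclidean $\mathbb R^N$ such that
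$$(1+\varepsilon)^{-1}m_{\mathbf A}(w)\le m_{\mathbf A'}(w)\le(1+\varepsilon)m_{\mathbf A}(w),\qquad w\in W_\Delta. \tag{6}$$

The set $W_\Delta$ is stable under positive multiples and coordinatewise maxima. By Proposition 2.2, condition (6) therefore preserves, up to dilation by $1+\varepsilon$, the closed upper image of every problem $(\mathcal{MMP})$ with $w^1,\dots,w^\alpha\in W_\Delta$. The number $\alpha$ of objectives is arbitrary.

**Theorem 4.4.**

1. *There is an absolute constant $C$ such that, for $q\ge2$, $0<\varepsilon\le1/2$ and $\Delta\ge3$,*
$$N(q,\varepsilon,\Delta)\le Cq^2\varepsilon^{-2}\log(\varepsilon^{-1}\log\Delta).$$
2. *Let $q\ge7$, $0<\varepsilon\le10^{-5}$, and let $M\ge2$ be an integer. If $\Delta\ge1+4\cdot10^8\,q\,5^M$, then $N(q,\varepsilon,\Delta)\ge\log_4M$.*

*Consequently, for fixed $q\ge7$ and fixed $0<\varepsilon\le10^{-5}$, the number $N(q,\varepsilon,\Delta)$ is of order $\log\log\Delta$ as $\Delta\to\infty$.*

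**Proof of (1).** The case $m_{\mathbf A}=0$ is trivial. Put $\eta:=\varepsilon/10$. Take all vectors of $[1,\Delta]^q$ whose coordinates are integer powers of $1+\eta$, and rescale each of them so that $m_{\mathbf A}(1/r)=1$. The resulting set $R$ satisfies $\log|R|=O\big(q\log(\varepsilon^{-1}\log\Delta)\big)$.

For each $r\in R$, choose a point $x^r$, points $a_i^r\in A_i$ and a polygon $p^r\in P(\mathbf A)$ such that, with $y_i^r:=x^r-a_i^r$,
$$\|y_i^r\|\le(1+\eta)r_i,\qquad r\cdot|p^r|\le1+\eta.$$
By the definition of $P(\mathbf A)$,
$$\sum_i\langle p_i^s,y_i^r\rangle\ge1,\qquad r,s\in R. \tag{7}$$

Apply Theorem 2.7, with error $\eta$, to all the vectors $y_i^r,p_i^r$. We obtain a map $T$ into $\mathbb R^{N_0}$, where $N_0=O\big(q\varepsilon^{-2}\log(\varepsilon^{-1}\log\Delta)\big)$. It may lower the sum in (7) by $\eta\sum_i\|p_i^s\|\|y_i^r\|$, which need not be small. We compensate for this loss in $q$ additional coordinates.

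By Proposition 2.6(3), $\|p_i^s\|=\sum_{j\ne i}t^s_{ij}$ with $t^s_{ij}=t^s_{ji}\ge0$. The vectors $z_i^s:=\sum_{j\ne i}t^s_{ij}(e_i-e_j)\in\mathbb R^q$ satisfy
$$\sum_iz_i^s=0,\qquad\langle z_i^s,e_i\rangle=\|p_i^s\|,\qquad\|z_i^s\|\le\sqrt2\,\|p_i^s\|.$$
In $V:=\mathbb R^{N_0}\times\mathbb R^q$, put
$$\hat y_i^r:=\big(Ty_i^r,\ \sqrt\eta\,\|y_i^r\|e_i\big),\qquad\hat p_i^s:=\big(Tp_i^s,\ \sqrt\eta\,z_i^s\big).$$
Then $\hat p^s$ is a polygon, and
$$\sum_i\langle\hat p_i^s,\hat y_i^r\rangle\ge1,\qquad\|\hat y_i^r\|\le(1+\eta)^2r_i,\qquad s\cdot|\hat p^s|\le(1+\eta)^3. \tag{8}$$
Here we used $\sqrt{1+2\eta}\le1+\eta$ and $\sqrt{1+3\eta}\le(1+\eta)^2$.

Let $K:=\operatorname{conv}\{\hat y^r:r\in R\}\subseteq V^q$. In the Euclidean space $V\times V^q$, define
$$A_i':=\{(y_i,\ y/\eta):\ y\in K\}.$$
The point $(0,\hat y^r/\eta)$ shows that $m_{\mathbf A'}(1/r)\le(1+\eta)^2$ for $r\in R$.

For the lower estimate, let $x=(v,z)$, and let $y$ be the projection of $\eta z$ onto $K$. For $y'\in K$ we have $\|y-y'\|\le\eta\|z-y'/\eta\|$. Hence $\|y_i-v\|\le(1+\eta)d_{A_i'}(x)$. By (8), for $s\in R$,
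$$1\le\sum_i\langle\hat p_i^s,y_i-v\rangle\le(1+\eta)^4\max_i\frac{d_{A_i'}(x)}{s_i}.$$
Thus $m_{\mathbf A'}(1/s)\ge(1+\eta)^{-4}$.

For every $w\in W_\Delta$, some multiple $r$ of an element of $R$ satisfies $r\le1/w\le(1+\eta)r$. By (1), the ratio $m_{\mathbf A'}(w)/m_{\mathbf A}(w)$ lies between $(1+\eta)^{-5}$ and $(1+\eta)^3$. Since $(1+\eta)^5\le1+\varepsilon$, this proves (6) in dimension $(q+1)(N_0+q)$. □

**Proof of (2).** Put
$$\eta:=10^{-4},\qquad L:=5^M/\eta,\qquad\kappa:=\eta/(qL).$$
The assumption on $\Delta$ means that $\kappa\ge4/(\Delta-1)$.

*Step 1: the problem to be approximated.* Let $f_0,\dots,f_M$ be orthonormal vectors. For $1\le k\le M$, put
$$\xi_k:=\eta5^{k-M},\qquad\zeta_k:=\eta5^{-k},\qquad h_k:=f_k+(\xi_k+\zeta_k)f_0.$$
Let $P$ be the convex hull of the polygons
$$p^k:=(f_k,\ \xi_kf_0,\ \zeta_kf_0,\ 0,0,0,\ -h_k,\ 0,\dots,0),$$
$$\tilde p^{\,k}:=(0,0,0,\ -f_k,\ -\xi_kf_0,\ -\zeta_kf_0,\ h_k,\ 0,\dots,0).$$
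Every $p\in P$ satisfies $\sum_i\|p_i\|\le3$. For $t\in\{\eta,1\}$, put
$$r^{kl}(t):=(1,\ 1/\xi_k,\ 1/\zeta_k,\ 1,\ 1/\xi_l,\ 1/\zeta_l,\ t,\ 1,\dots,1).$$
These vectors have coordinates in $[\eta,L]$. They therefore belong to $W_\Delta$ and satisfy $\kappa\sum_ir^{kl}_i(t)\le\eta$.

For a convex combination $p=\sum_j\theta_jp^j+\sum_j\tilde\theta_j\tilde p^{\,j}$, we have
$$\|p_1\|+\frac{\|p_2\|}{\xi_k}+\frac{\|p_3\|}{\zeta_k}\ge3\theta_k+5\sum_{j\ne k}\theta_j,$$
and similarly for $p_4,p_5,p_6$. If $k\ne l$, testing against $(f_l-f_k)/\sqrt2$ gives
$$\|p_7\|\ge(\theta_k-\theta_l+\tilde\theta_l-\tilde\theta_k)/\sqrt2.$$
Consequently $0\notin\operatorname{cl}P$ and
$$g_P(r^{kk}(\eta))\ge3,\qquad g_P(r^{kl}(1))\ge3+1/\sqrt2\quad(k\ne l). \tag{9}$$

By Lemma 3.1 and (1), some facilities $\mathbf A$ in $\ell_2$ have a value function within a factor $1+10^{-5}$ of $m_P$ on $W_\Delta$. Suppose that facilities $\mathbf A'$ in $\mathbb R^N$ satisfy (6), and put $P':=P(\mathbf A')$. Then
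$$(1+\eta)^{-1}g_P\le g_{P'}\le(1+\eta)g_P\quad\text{on }W_\Delta. \tag{10}$$

*Step 2: transfer of polygons.* Let $p\in P$ and let $r$ belong to the unit simplex. Since $r+(\Delta-1)^{-1}\mathbf 1\in W_\Delta$, monotonicity and (10) give
$$g_{P'}(r)\le(1+\eta)\Big(r\cdot|p|+\frac3{\Delta-1}\Big)<r\cdot\big((1+\eta)|p|+\kappa\mathbf 1\big).$$
By Proposition 2.6(2), there is $\pi\in P'$ with
$$|\pi|\le(1+\eta)|p|+\kappa\mathbf 1. \tag{11}$$
Choose such polygons $\pi^k,\tilde\pi^k$ for $p^k,\tilde p^{\,k}$. Their seventh sides, denoted by $c_k,\tilde c_k\in\mathbb R^N$, have norm at most $3/2$.

*Step 3: different indices.* Let $k\ne l$, $\pi:=(\pi^k+\tilde\pi^l)/2$ and $r:=r^{kl}(1)$. By (11), $\sum_{i\ne7}r_i\|\pi_i\|\le3+4\eta$. By (9) and (10), $r\cdot|\pi|\ge3+1/\sqrt2-4\eta$. Hence
$$\|c_k+\tilde c_l\|\ge\sqrt2-16\eta>1.4. \tag{12}$$

*Step 4: equal indices.* Put $p:=(p^k+\tilde p^{\,k})/2$ and $b:=(1+\eta)|p|+\kappa\mathbf 1$. Note that $p_7=0$. Let $\pi:=(\pi^k+\tilde\pi^k)/2$, so that $\|\pi_i\|\le b_i$ for $i\ne7$. By (11), choose $\pi^\circ\in P'$ with $|\pi^\circ|\le b$.

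Let $\mu:=(\pi+\pi^\circ)/2\in P'$ and $r:=r^{kk}(\eta)$. From (9), (10) and $\|\mu_7\|\le2$, we obtain
$$\sum_{i\ne7}r_i\|\mu_i\|\ge3-5\eta,\qquad\text{whereas}\qquad\sum_{i\ne7}r_ib_i\le3+4\eta.$$
For $i=1,4$ we have $r_i=1$ and $b_i\le1$, so $b_i-\|\mu_i\|\le9\eta$. The parallelogram law gives
$$\|\pi_i-\pi_i^\circ\|^2\le4(b_i^2-\|\mu_i\|^2)\le72\eta,\qquad i=1,4.$$
Moreover, $\sum_{i\notin\{1,4,7\}}b_i\le3\eta$ and $\|\pi_7^\circ\|\le\kappa\le\eta$. Since both polygons have sum zero,
$$\|c_k+\tilde c_k\|=2\|\pi_7\|\le2\big(18\sqrt\eta+7\eta\big)<0.4. \tag{13}$$

*Step 5: packing.* By (12) and (13), $\|c_k-c_l\|>1$ for $k\ne l$. The $M$ balls of radius $1/2$ centered at the points $c_k$ are thus disjoint and contained in the ball of radius $2$ of $\mathbb R^N$. Comparing volumes gives $M\le4^N$. □

We do not know whether the dependence on $\Delta$ is necessary for $3\le q\le6$. Our last example shows that some smallness assumption on $\varepsilon$ is needed in Theorem 4.4(2).

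**Example 4.5.** Let $U$ be the upper image of $q$ facilities in any Banach space. Denote by $A_i'$ the sets (5), now considered in Euclidean $\mathbb R^{2q}$. As in the proof of Theorem 4.1, $m_{\mathbf A'}\le m_U$.

Given $x=(v,z)$, let $a$ be the projection of $z/3$ onto $U$. For $a'\in U$ we have $\|a-a'\|\le\frac13\|z-3a'\|$. The Cauchy–Schwarz inequality then gives $\|v-a_ie_i\|\le\frac{\sqrt{10}}3d_{A_i'}(x)$. Hence, for $i\ne j$,
$$d_{A_i'}(x)+d_{A_j'}(x)\ge\frac3{\sqrt{10}}\|a_ie_i-a_je_j\|\ge\frac23(a_i+a_j).$$
By (4), $\frac32(d_{A_i'}(x))_i\in U$. Therefore
$$\tfrac23m_U\le m_{\mathbf A'}\le m_U\quad\text{on }\mathbb R^q_{++}.$$
Dilating the facilities by $6/5$, we obtain $N(q,1/4,\Delta)\le2q$ for every $\Delta$.

## References

[1] J. A. Baker: *Isometries in normed spaces*, Amer. Math. Monthly 78 (1971) 655–658.

[2] I. Dali, M. Laghdir, M. B. Moustaid: *Sequential Pareto subdifferential multi-composition rule and application to multiobjective minimax location problems*, Minimax Theory Appl. 7/1 (2022) 131–158.

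[3] R. Durier, C. Michelot: *Sets of efficient points in a normed space*, J. Math. Analysis Appl. 117 (1986) 506–528.

[4] A. Dvoretzky: *Some results on convex bodies and Banach spaces*, in: *Proc. Internat. Sympos. Linear Spaces (Jerusalem, 1960)*, Jerusalem Academic Press, Jerusalem (1961) 123–160.

[5] S. Heinrich: *Ultraproducts in Banach space theory*, J. Reine Angew. Math. 313 (1980) 72–104.

[6] D. H. Hieu, N. D. Cuong: *Norm minimisation problems involving distances to convex sets*, arXiv:2607.17276 (2026).

[7] W. B. Johnson, J. Lindenstrauss: *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math. 26 (1984) 189–206.

[8] C. A. Kottman: *Packing and reflexivity in Banach spaces*, Trans. Amer. Math. Soc. 150 (1970) 565–576.

[9] A. Magen: *Dimensionality reductions in $\ell_2$ that preserve volumes and distance to affine spaces*, Discrete Comput. Geom. 38 (2007) 139–153.

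[10] I. J. Schoenberg: *Remarks to Maurice Fréchet's article "Sur la définition axiomatique d'une classe d'espace distanciés vectoriellement applicable sur l'espace de Hilbert"*, Ann. of Math. 36 (1935) 724–732.

[11] B. S. Tsirelson: *Quantum analogues of the Bell inequalities. The case of two spatially separated domains*, J. Soviet Math. 36 (1987) 557–570.

[12] G. Wanka, R. I. Boţ, E. Vargyas: *Duality for the multiobjective location model involving sets as existing facilities*, in: *Optimization and Optimal Control*, World Scientific, Singapore (2003) 307–333.
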